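# Hyperbolic Maps and the Inequalities of Lidskii and Horn

Claude

*Autonomous unpublished manuscript*

**Abstract**

A homogeneous map $\lambda$ from a finite-dimensional real vector space to the orbit space of a compact linear group is *hyperbolic* if its composition with every invariant polynomial is a polynomial. For the symmetric group, such maps describe the eigenvalues of hyperbolic polynomials. We prove Lidskii's theorem for the hyperbolic maps of every compact linear group. In particular, $f\circ\lambda$ is convex whenever $f$ is convex and invariant. For every finite real reflection group we then determine exactly which triples $(\lambda(x),\lambda(y),\lambda(x+y))$ occur for some hyperbolic map. They form a convex polyhedral cone. For a Weyl group it is the eigencone of a compact Lie group. For the groups $I_2(m)$, $H_3$ and $H_4$ it is a linear section of the eigencone of type $A_{m-1}$, $D_6$ and $E_8$, respectively. The proofs use no determinantal representation.

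*2020 Mathematics Subject Classification.* Primary 15A42; Secondary 14P10, 20F55, 52A41.

*Key words and phrases.* Eigencone, Horn's problem, hyperbolic polynomial, Lidskii's theorem, orbit space, reflection group.

## 1 Introduction

A classical theorem of Lidskii says that any two Hermitian matrices $A$ and $B$ of the same size satisfy

$$\lambda(A+B)-\lambda(A)\in\operatorname{conv}\{\text{permutations of }\lambda(B)\},\tag{1}$$

where $\lambda$ lists the eigenvalues from largest to smallest. Horn [16] asked for the exact range of the triple $(\lambda(A),\lambda(B),\lambda(A+B))$. It is a convex polyhedral cone, whose inequalities were established by Klyachko [20] and by Knutson and Tao [21].

These facts have been extended in two directions. In the first, matrices give way to the Lie algebra of a compact group, and permutations to its Weyl group. The resulting *eigencone* is described by Schubert calculus [3, 6, 22].

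In the second, the permutations stay and the determinant gives way to a hyperbolic polynomial. Starting from Gårding's work [11], Bauschke, Güler, Lewis and Sendov [2] proved that symmetric convex functions of the roots are convex. They presented this as an alternative to the Lie-theoretic route to the convexity theorems of von Neumann and Davis, and asked whether (1) also survives [2, Open Problem 3.6]. Gurvits [12] deduced a positive answer from the Helton–Vinnikov theorem [15, 23], which writes every hyperbolic form in three variables as a determinant. That theorem transfers all of Horn's inequalities; see Speyer [28]. Direct proofs of (1) appear in [14, 26].

We study a notion that contains both extensions. Let $K$ be a compact group of orthogonal transformations of a Euclidean space $V$. A homogeneous map $\lambda:X\to V/K$ is *hyperbolic* if $u\circ\lambda$ is a polynomial for every invariant polynomial $u$. Our first result, Theorem 3.3, states that the orbits always satisfy

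$$\lambda(x+y)\subseteq\lambda(x)+\operatorname{conv}\lambda(y).\tag{2}$$

The convexity theorems of [11] and [2] follow, and so does (1) for hyperbolic polynomials. When $K$ is infinite we have no real-rooted polynomial to work with, and we use Fourier analysis instead.

Our main result solves Horn's problem for hyperbolic maps when $K$ is a finite reflection group $W$. With $W$ we associate a compact Lie group $U$ whose Cartan subspace contains $V$. If $W$ is crystallographic, any group with Weyl group $W$ will do. For $I_2(m)$, $H_3$ and $H_4$ we take $SU(m)$, $SO(12)$ and $E_8$. Corollary 6.2 then states:

> Three orbits $Wa$, $Wb$, $Wc$ are the values at $x$, $y$, $x+y$ of some hyperbolic map if and only if $c\in\operatorname{Ad}(U)a+\operatorname{Ad}(U)b$.

This is the three-point case of an interpolation theorem for any number of points (Theorem 6.1).

For Weyl groups the substance is the "only if" part, since the Lie algebra supplies the examples. For the other groups both parts need proof. Berenstein and Kapovich [5] found a substitute for the missing Lie algebra of a dihedral group in Euclidean buildings, and we recover their triangle inequalities. For $H_3$ and $H_4$ there are no thick buildings either [29]. There is a path model [7], which we neither use nor compare with ours. Our theorem shows that systems of binary forms realize a full-dimensional convex Horn cone for these two groups as well.

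The proof applies Lagrange multipliers to the coefficients of the forms. At a boundary point, the multipliers combine into a bounded algebraic function. This function must be constant, and the stabilizer of its value is a smaller reflection group, to which induction applies. The principle that extremal triples of matrices are reducible goes back to Horn [16]. Here it has to be established without matrices.

### Notation

We write $\operatorname{conv}S$, $\operatorname{int}S$ and $\operatorname{bd}S$ for the convex hull, interior and boundary of a set $S$. The complexification of $V$ is $V_{\mathbb C}$, and the derivative of a map $F$ is $F'$. A point of $V/K$ is regarded as a subset of $V$, and an invariant function on $V$ as a function on $V/K$. Haar measure has mass one. The stabilizer of a vector $\omega$ in a group $G$ is $G_\omega$.

## 2 Tools

Our standing assumption is that

> $X$ is a real vector space of finite dimension, $V$ is a Euclidean space, and $K$ is a compact subgroup of $O(V)$.

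### Hyperbolic maps

**Definition 2.1 (hyperbolic map)** A map $\lambda:X\to V/K$ is *hyperbolic* if $\lambda(sx)=s\lambda(x)$ for all $s\in\mathbb R$ and $x\in X$, and $u\circ\lambda$ is a polynomial on $X$ for every invariant polynomial $u$ on $V$.

**Fact 2.2** The invariant polynomials are generated by finitely many homogeneous ones $\sigma_1,\dots,\sigma_r$, of positive degrees $d_1,\dots,d_r$. The map $\sigma=(\sigma_1,\dots,\sigma_r)$ induces a homeomorphism of $V/K$ onto the closed set $\sigma(V)$. Every smooth invariant function is a smooth function of $\sigma$ (Schwarz [25]).

Thus hyperbolic maps correspond, by $P=\sigma\circ\lambda$, to systems of forms $P_1,\dots,P_r$ of degrees $d_1,\dots,d_r$ with $P(X)\subseteq\sigma(V)$. In particular $\lambda$ is continuous, and $u\circ\lambda$ is smooth whenever $u$ is smooth and invariant.

**The symmetric group.** Let $K$ permute the coordinates of $\mathbb R^m$. A homogeneous map $\lambda$ is hyperbolic exactly when $\prod_i(t+\lambda_i(x))$ is a polynomial in $(x,t)$. So the eigenvalue map of every hyperbolic polynomial is a hyperbolic map. We return to this example as we go.

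**Example 2.3** Let $\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real reductive Lie algebra, with Cartan subspace $\mathfrak a\subseteq\mathfrak p$ and Weyl group $W$. By Chevalley's restriction theorem, the map $\mathfrak p\to\mathfrak a/W$ sending an element to its conjugates in $\mathfrak a$ is hyperbolic.

### Reflection groups

Let $W\subseteq O(V)$ be a finite group generated by reflections. Its *roots* are the unit normals of its mirrors, which we also regard as linear forms. A vector is *regular* if no root vanishes at it. We fix a closed chamber $\Delta$; it meets each orbit exactly once. For $a\in\Delta$, we let $a^*$ be the point of $\Delta$ in the orbit of $-a$. The map $a\mapsto a^*$ is linear. The group is *essential* if $V\ne0$ and $W$ fixes no nonzero vector.

**Fact 2.4** (See [17, Chapters 1 and 3].)

(i) We may take $r=\dim V$. Then $\sigma:V_{\mathbb C}\to\mathbb C^r$ is onto, its fibres are the orbits, and $\|v\|\le \text{const}\cdot\max_l|\sigma_l(v)|^{1/d_l}$.

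(ii) The Jacobian $J:=\det\sigma'$ is a nonzero multiple of the product of the positive roots. Hence $J^2=\delta\circ\sigma$ for a polynomial $\delta$.

(iii) The pointwise stabilizer of any subset of $V$ is generated by the reflections it contains.

(iv) Suppose $W$ is essential, and let $\mathcal E$ be the finite set of unit vectors on extreme rays of chambers. Then the fixed space of each stabilizer $W_\omega$ is spanned by elements of $\mathcal E$.

### Eigencones and unfoldings

Let $U$ be a compact connected Lie group. Give $\mathfrak p:=i\operatorname{Lie}(U)$ an invariant inner product, and fix a maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$. The roots of $U$ are real linear forms on $\mathfrak a$. Set

$$\Gamma_n(U):=\{(a_1,\dots,a_n)\in\mathfrak a^n:\ 0\in\operatorname{Ad}(U)a_1+\dots+\operatorname{Ad}(U)a_n\}.$$

For $\omega\in\mathfrak a$, the group $U_\omega$ is connected. Its roots are those vanishing at $\omega$, and its Weyl group is the stabilizer of $\omega$.

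**Fact 2.5** (See [6, 22].) The tuples in $\Gamma_n(U)$ whose entries lie in a given closed chamber form a convex polyhedral cone, the *eigencone*.

**Fact 2.6** (See [10].) The orbit $\mathcal O=\operatorname{Ad}(U)\omega$ is a complex projective variety, on which the action of $U$ extends to an algebraic action of the complexification $G$. The Lie algebra of $G_\omega$ is the sum of the eigenspaces of $\operatorname{ad}\omega$ with nonnegative eigenvalues. For $A\in\mathfrak p$ and $\xi\in\mathcal O$, the function $s\mapsto\langle A,\exp(sA)\cdot\xi\rangle$ is nondecreasing.

The next lemma is the usual Schubert-variety argument for eigenvalue inequalities (compare [6, 20]), in the form we need.

**Lemma 2.7** Suppose $(b_1,\dots,b_n)\in\Gamma_n(U_\omega)$ and no root of $U$ vanishes at any $b_i$. Let $R$ be the set of roots positive at $\omega$, and suppose

$$\sum_{i=1}^n\#\{\beta\in R:\beta(b_i)>0\}=\#R.\tag{3}$$

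If $(b'_1,\dots,b'_n)\in\Gamma_n(U)$ and each $b_i'$ lies in the same open chamber as $b_i$, then $\sum_i\langle\omega,b'_i\rangle\le0$.

**Proof.** Choose $l_i\in U_\omega$ so that the elements $A_i:=\operatorname{Ad}(l_i)b_i$ sum to zero. Let $B_i\subseteq G$ be the Borel subgroup given by the nonnegative eigenspaces of $\operatorname{ad}A_i$, and let $Z_i$ be the closure of $B_i\cdot\omega$.

The tangent space of $\mathcal O$ at $\omega$ is the sum $\mathfrak n$ of the root spaces for $-R$. On it, $\operatorname{ad}A_i$ is Hermitian with eigenvalues $-\beta(b_i)$, $\beta\in R$. The tangent space $T_i$ of $B_i\cdot\omega$ is the sum of its positive eigenspaces. These operators sum to zero, so $\bigcap_iT_i=0$. By (3), the map $\mathfrak n\to\bigoplus_i\mathfrak n/T_i$ is therefore bijective.

The implicit function theorem now shows that $\bigcap_i g_iZ_i\neq\emptyset$ for all $(g_i)$ near the identity of $G^n$. Since $\mathcal O$ is projective, this condition is Zariski closed. Hence it holds on all of $G^n$.

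Set $A_i':=\operatorname{Ad}(l_i)b'_i$. For $\xi\in B_i\cdot\omega$ we have $\exp(sA_i')\cdot\xi\to\omega$ as $s\to-\infty$. By Fact 2.6, $\langle A_i',\cdot\rangle\ge\langle A_i',\omega\rangle=\langle b_i',\omega\rangle$ on $Z_i$. Choose $g_i\in U$ with $\sum_i\operatorname{Ad}(g_i)A_i'=0$, and then $\xi\in\bigcap_i g_iZ_i$. We obtain

$$0=\sum_i\langle A_i',g_i^{-1}\cdot\xi\rangle\ge\sum_i\langle b_i',\omega\rangle.\qquad\blacksquare$$

**Definition 2.8 (unfolding)** An *unfolding* of $W$ is a compact connected Lie group $U$, together with an isometric inclusion $V\subseteq\mathfrak a$, such that:

(U1) every element of $W$ is the restriction to $V$ of an element of the Weyl group of $U$;

(U2) every root of $U$ restricts on $V$ to a nonzero multiple of a root of $W$.

By (U2), each open chamber of $W$ lies in an open chamber of $U$. Thus $\Gamma_n(U)\cap\Delta^n$ is a convex polyhedral cone. By (U1), it is the intersection of the eigencone with $V^n$.

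**Proposition 2.9** Every finite reflection group has an unfolding. If $U$ unfolds $W$ and $\omega\in V$, then $U_\omega$ unfolds $W_\omega$.

**Proof.** The second claim is immediate from the definition. For the first, we may take products and rescale inner products, so it suffices to treat irreducible groups. (A torus unfolds the trivial group.) For a Weyl group, take $V=\mathfrak a$.

The dihedral group $I_2(m)$, $m\ge3$, acts on $V=\mathbb C$ with mirrors at the angles $\pi j/m$. Take $U=SU(m)$ and the inclusion $z\mapsto(\operatorname{Re}(e^{2\pi ij/m}z))_{j=1}^m$. The group permutes these coordinates, and the difference of any two of them vanishes exactly on a mirror.

The group $H_4$ embeds in the Weyl group of $E_8$ so as to act by its reflection representation on a four-dimensional subspace. The $240$ roots of $E_8$ project onto two scaled copies of the $120$ roots of $H_4$. The same holds for $H_3$ and the $60$ roots of $D_6$; see [24, 27]. These are all the irreducible cases. ■

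## 3 Lidskii's theorem and convexity

In this section $K$ is any compact subgroup of $O(V)$, and $\lambda:X\to V/K$ is hyperbolic. For $y\in X$ and $w\in V$ we write

$$h_y(w):=\max_{b\in\lambda(y)}\langle w,b\rangle.$$

This function is jointly continuous, positively homogeneous in each variable, and invariant in $w$.

### An estimate of Paley–Wiener type

**Lemma 3.1** There is a continuous function $(w,\zeta)\mapsto E_w(\zeta)$ on $V\times X_{\mathbb C}$, entire in $\zeta$, such that

$$E_w(zx)=\int_Ke^{z\langle w,gv\rangle}\,dg\qquad(z\in\mathbb C,\ x\in X,\ v\in\lambda(x)).\tag{4}$$

It satisfies $|E_w(y+ix)|\le e^{h_y(w)}$ for all $x,y\in X$.

**Proof.** Fix a norm on $X$. The function $p_N(x):=\int_K\langle w,gv\rangle^N dg$, where $v\in\lambda(x)$, is a form of degree $N$ on $X$. It is bounded by $(C\|w\|\|x\|)^N$, for a constant $C$ depending only on $\lambda$. Polarization gives

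$$|p_N(y+ix)|\le\big(eC\|w\|(\|x\|+\|y\|)\big)^N.$$

So $E_w:=\sum_Np_N/N!$ converges locally uniformly in $(w,\zeta)$, has exponential type, and satisfies (4). By (4), $|E_w|\le1$ on $iX$, and $0<E_w(y)\le e^{h_y(w)}$ for $y\in X$.

Fix $x,y\in X$ and $\varepsilon>0$. For $s>0$, the function

$$z\mapsto s^{-1}\log|E_w(s(y+zx))|$$

is subharmonic. On a small upper half-disc centred at $0$, independent of $s$, it is bounded above uniformly in $s$, and on the diameter it is at most $h_y(w)+\varepsilon$. The harmonic measure of the semicircle at the point $i/s$ tends to $0$ as $s\to\infty$. Evaluating at that point and letting $\varepsilon\to0$ gives

$$\limsup_{s\to+\infty}s^{-1}\log|E_w(sy+ix)|\le h_y(w).$$

The function $z\mapsto E_w(zy+ix)$ has exponential type and is bounded by $1$ on the imaginary axis. By the Phragmén–Lindelöf theorem [8, Theorem 6.2.4], its modulus is at most $e^{h_y(w)\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$. Take $z=1$. ■

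### A Bernstein inequality

**Theorem 3.2** Suppose $u:V\to\mathbb R$ is smooth and invariant, $x,y\in X$, and $v\in\lambda(x)$. Then

$$(u\circ\lambda)'(x)y\le h_y(\nabla u(v)).$$

**Proof.** Write $d$ for the left side, and fix $\tau>h_y(\nabla u(v))$. We show that $d\le\tau$. After multiplying by a radial cutoff, we may assume that $u$ has compact support.

Choose a smooth invariant function $\chi$, compactly supported in $\{h_y<\tau\}$ and equal to $1$ near the orbit of $\nabla u(v)$. Write $\chi(w)=\int_V\psi(z)e^{-i\langle w,z\rangle}dz$, where $\psi$ is an invariant Schwartz function. Define the invariant functions

$$F_N(v'):=\int_V\psi(z)\,e^{iNu(v'-z/N)}\,dz.$$

They are bounded by $\|\psi\|_1$. By Taylor's theorem,

$$F_N(v')=e^{iNu(v')}\chi(\nabla u(v'))+O(1/N),\quad\text{uniformly in }v'.\tag{5}$$

Since $e^{iNu}-1$ is smooth with compact support, $e^{iNu(v')}=\int e^{i\langle w,v'\rangle}dm_N(w)$ for a finite complex measure $m_N$. Then $F_N(v')=\int\chi(w/N)e^{i\langle w,v'\rangle}dm_N(w)$. Averaging over $K$ gives, for real $s$,

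$$F_N(\lambda(x+sy/N))=\int\chi(w/N)\,E_w(ix+isy/N)\,dm_N(w).$$

Let $G_N(s)$ be the right side multiplied by $e^{-i\tau s-iNu(v)}$. It is entire in $s$. On the support of the integrand we have $h_y(w)\le N\tau$, so Lemma 3.1 shows that $G_N$ is bounded on the closed lower half-plane. By Cauchy's theorem,

$$\int_{\mathbb R}G_N(s)(s-i)^{-2}ds=0.$$

On the real line, $|G_N|\le\|\psi\|_1$, and $G_N(s)\to e^{i(d-\tau)s}$ by (5). Hence $\int_{\mathbb R}e^{i(d-\tau)s}(s-i)^{-2}ds=0$. If $d>\tau$, this integral equals $-2\pi(d-\tau)e^{\tau-d}\neq0$. So $d\le\tau$. ■

### The main inclusion

**Theorem 3.3 (Lidskii's theorem)** For all $x,y\in X$,

$$\lambda(x+y)\subseteq\lambda(x)+\operatorname{conv}\lambda(y).$$

**Proof.** Set $C:=\operatorname{conv}\lambda(y)$, and let $\varphi(v,t)$ be the distance from $v$ to the compact set $\lambda(x)+\max\{t,0\}C$. This function is Lipschitz, and invariant in $v$. Since $C$ is convex,

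$$\varphi(v+sb,t+s)\le\varphi(v,t)\qquad(b\in C,\ s,t\ge0).\tag{6}$$

Let $\kappa$ be a smooth probability density on $V\times\mathbb R$, radial in the first variable and supported in $\{(z,s):\|z\|<\varepsilon,\ 0<s<\varepsilon\}$. The function

$$\varphi_\varepsilon(v,t):=\int\varphi(v+z,t+s)\kappa(z,s)\,dz\,ds$$

is smooth and invariant, and it also satisfies (6). Differentiating (6) at $s=0$ and maximizing over $b$ gives

$$\partial_t\varphi_\varepsilon+h_y(\nabla_v\varphi_\varepsilon)\le0\qquad(t\ge0).$$

By Fact 2.2, applied to $V\times\mathbb R$, the function $(x',t)\mapsto\varphi_\varepsilon(\lambda(x'),t)$ is smooth. The chain rule and Theorem 3.2 show that $t\mapsto\varphi_\varepsilon(\lambda(x+ty),t)$ is nonincreasing for $t\geq 0$. Letting $\varepsilon\to0$, we find $\varphi(\lambda(x+y),1)\le\varphi(\lambda(x),0)=0$. ■

**Corollary 3.4 (convexity)** If $f:V\to(-\infty,+\infty]$ is convex and invariant, then $f\circ\lambda$ is convex.

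**Proof.** Let $0<\theta<1$. By Theorem 3.3, a point of $\lambda(\theta x+(1-\theta)y)$ has the form $\theta a+(1-\theta)b$, with $a\in\lambda(x)$ and $b\in\operatorname{conv}\lambda(y)$. Now use $f(a)=f(\lambda(x))$ and $f(b)\le f(\lambda(y))$. ■

**Corollary 3.5** Suppose $K$ is a finite reflection group $W$, and identify each orbit with its point in $\Delta$. Then

$$\lambda(x+y)-\lambda(x)\in\operatorname{conv}(W\lambda(y)).$$

**Proof.** By Theorem 3.3, some segment $t\mapsto a+tb$, $0\le t\le1$, joins the two orbits and has velocity $b\in\operatorname{conv}(W\lambda(y))$. Its image in $\Delta$ is a piecewise linear path with velocities in $Wb$. Integrate the velocity. ■

**The symmetric group (continued).** Corollary 3.4 is the convexity theorem of [2], and $f(v)=\max_iv_i$ gives Gårding's theorem. Corollary 3.5 is Gurvits's answer to [2, Open Problem 3.6].

## 4 Hyperbolic curves

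In Sections 4 to 6 we assume that

> $W$ is a finite reflection group, $\sigma$ is as in Fact 2.4, $n\ge3$, $k:=n-2$, and $q(t):=\prod_{i=1}^{n-1}(t-p_i)$, where $p_1<\dots<p_{n-1}$ are real.

We call $p_1,\dots,p_{n-1}$ and $\infty$ the *nodes*. Let $\mathcal P$ be the space of polynomial maps $c:\mathbb R\to\mathbb R^r$ with $\deg c_l\le kd_l$ for every $l$. Let $c(\infty)$ be the vector whose $l$th entry is the coefficient of $t^{kd_l}$ in $c_l$.

**Definition 4.1 (hyperbolic curve)** An element $c\in\mathcal P$ is a *hyperbolic curve* if $c(\mathbb R)\subseteq\sigma(V)$. A *lift* of $c$ is a real analytic map $\mu:\mathbb R\to V$ with $\sigma\circ\mu=c$.

By Fact 2.4(i), for each $c\in\mathcal P$,

$$\|v\|\le\text{const}\cdot(1+|t|)^k\quad\text{whenever }t\in\mathbb C\text{ and }\sigma(v)=c(t).\tag{7}$$

The next lemma is a version of Rellich's theorem; compare [1].

**Lemma 4.2** Every hyperbolic curve $c$ has a lift. For any lift $\mu$, the limits $m_\pm:=\lim_{t\to\pm\infty}\mu(t)/t^k$ exist, and $\sigma(m_\pm)=c(\infty)$.

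**Proof.** Near a real point $t_0$, the equation $\sigma(v)=c(t)$ has a Puiseux solution $t=t_0+s^e$, $v=\sum_jv_js^j$. Whenever $t$ is real, the whole fibre is real. Taking $s>0$ shows that every $v_j$ is real. Taking $\arg s=\pi/e$ then shows that $v_j=0$ unless $e$ divides $j$. So analytic lifts exist locally. Two of them on an interval differ by an element of $W$, so they patch together along $\mathbb R$.

Finally, $\sigma(\mu(t)/t^k)\to c(\infty)$. At either end of $\mathbb R$, the limit set of the bounded curve $\mu(t)/t^k$ is therefore finite and connected. ■

**Definition 4.3 (residues and type)** The *residues* of a lift $\mu$ are

$$b_i:=\mu(p_i)/q'(p_i)\quad(i<n),\qquad b_n:=-m_+.$$

Choose $w_i\in W$ with $a_i:=w_ib_i\in\Delta$. The tuple $a=(a_1,\dots,a_n)$ is the *type* of $c$. It is *regular* if all its entries are. The set of all types is denoted by $\mathcal H_n(W)$, or simply $\mathcal H$.

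The type is determined by the values of $c$ at the nodes, and it depends continuously on them. If $\langle e,\mu\rangle$ is a polynomial for some $e\in V$, then the residue theorem for $\langle e,\mu\rangle/q$ gives

$$\sum_i\langle w_ie,a_i\rangle=\sum_i\langle e,b_i\rangle=0.\tag{8}$$

**Proposition 4.4**

(i) $\mathcal H$ is a closed cone, and it contains no tuple with exactly one nonzero entry.

(ii) The regular types are dense in $\mathcal H$.

(iii) If $W$ is essential, then $\mathcal H$ has nonempty interior in $V^n$.

**Proof.** (i): The function $\|\mu\|^2$ is a nonnegative polynomial of degree at most $2k$. It has a multiple zero at $p_i$ if $b_i=0$, and its degree is less than $2k$ if $b_n=0$. So if $k+1$ residues vanish, then $\mu=0$.

The hyperbolic curves with $\max_l\|c_l\|^{1/d_l}=1$ form a compact set, on which the type does not vanish. Rescaling $\mu$ rescales the type. Hence the map from curves to types is proper, and its image is closed.

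(ii): We first reduce to the case $J\circ\mu\not\equiv0$. Let $\Phi_0$ be the set of roots vanishing identically on $\mu$. Let $W_0$ be the group generated by their reflections, and $z_0$ the sum of the positive roots in $\Phi_0$. No root in $\Phi_0$ vanishes at $z_0$. So for small $\varepsilon\ne0$, no root vanishes identically on $\mu+\varepsilon z_0$.

We claim that $\sigma(\mu+\varepsilon z_0)\in\mathcal P$. Continue the algebraic function $\mu$ into $\mathbb C$. For $t$ outside a finite set, any two of its values have the form $v$ and $wv$, and at both of them the vanishing roots are exactly $\Phi_0$. So $w$ permutes $\Phi_0$. After composing $w$ with an element of $W_0$, which fixes $wv$, we may assume that $w$ preserves the positive roots in $\Phi_0$. Then $wz_0=z_0$, and $\sigma(wv+\varepsilon z_0)=\sigma(v+\varepsilon z_0)$. Thus $\sigma(\mu+\varepsilon z_0)$ is single-valued. The claim follows from (7) and the theorems of Riemann and Liouville.

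Now suppose $J\circ\mu\not\equiv0$. Homogenize each $c_l$ to a binary form $P_l$ of degree $kd_l$. Then $P(\mathbb R^2)\subseteq\sigma(V)$, and $\delta\circ P$ is a nonzero form. A linear substitution close to the identity moves its zeros off the nodes. This produces a nearby hyperbolic curve of regular type.

(iii): Choose a regular $v\in\Delta$ with $v=v^*$. Then $\sigma_l(v)=0$ whenever $d_l$ is odd, so $c(t):=\sigma((1+t^2)^{k/2}v)$ belongs to $\mathcal P$. As $\sigma(v)$ is interior to $\sigma(V)$, all nearby elements of $\mathcal P$ are hyperbolic. Since $d_l\ge2$, we have $kd_l+1\ge n$, so evaluation at the nodes is onto. ■

## 5 The boundary

Throughout this section $W$ is essential. Given $\omega\in V$, an *$\omega$-list* is a finite list of linear forms that is permuted by $W_\omega$ and whose members are multiples of roots, each positive at $\omega$.

### Multipliers

**Theorem 5.1** Suppose the hyperbolic curve $c$, with lift $\mu$, has a regular type lying in $\operatorname{bd}\mathcal H$. Then there is a nonzero $\omega\in V$ with the following properties.

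(i) For every $W_\omega$-invariant polynomial $u$, the function $u\circ\mu$ is a polynomial of degree at most $k\deg u$. In other words, $\mu$ is a lift of a hyperbolic curve for $W_\omega$.

(ii) For every $\omega$-list $R$, the polynomial $\prod_{\beta\in R}\beta\circ\mu$ has only real zeros.

(iii) If $t_0$ is a simple real zero of $J\circ\mu$ and the root $\alpha$ vanishes at $\mu(t_0)$, then $\alpha(\omega)\,q(t_0)\,(\alpha\circ\mu)'(t_0)\ge0$.

**Proof.** Since the type is regular, $J\circ\mu$ has finitely many real zeros $t_j$, and none is a node. We look for conditions under which a nearby $\tilde c\in\mathcal P$ is hyperbolic.

Remove a small interval around each $t_j$. On what remains, the vectors $(1+t^2)^{-k/2}\mu(t)$ stay in a compact set of regular vectors, where $\sigma$ is a local diffeomorphism. So $\tilde c(t)\in\sigma(V)$ holds there automatically. Only the removed intervals need attention.

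*Step 1: a simple zero imposes one inequality.*

Suppose $t_j$ is simple, so that exactly one positive root $\alpha$ vanishes at $\mu(t_j)$. Write $\sigma(v)=\tau(v^0,\alpha(v)^2)$, where $v^0$ is the projection of $v$ on the mirror and $\tau$ is a polynomial map. Then $J=\pm2\alpha\det\tau'$. Hence $\tau$ is a local diffeomorphism at $(\mu(t_j),0)$, and

$$\delta(\tau(v^0,s))=4s\,(\det\tau'(v^0,s))^2.$$

It follows that $\nabla\delta(c(t_j))\ne0$, and that every point near $c(t_j)$ with $\delta\ge0$ belongs to $\sigma(V)$.

The function $\delta\circ c=(J\circ\mu)^2$ has a nondegenerate minimum at $t_j$. So the minimum $g_j(\tilde c)$ of $\delta\circ\tilde c$ over a small fixed interval around $t_j$ is a smooth function of $\tilde c$, with

$$g_j(c)=0,\qquad g_j'(c)\dot c=\langle\nabla\delta(c(t_j)),\dot c(t_j)\rangle.$$

The inequality $g_j(\tilde c)\ge0$ ensures that $\tilde c(t)\in\sigma(V)$ on that interval.

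*Step 2: a multiple zero imposes finitely many equations.*

Here we use the device behind Tougeron's implicit function theorem [30]. Suppose $t_j$ has order $m\ge2$. Take a closed disc centred at $t_j$ on which $\mu$ is holomorphic and $J\circ\mu$ has no other zero. Let $\eta_j$ be a small $V$-valued polynomial of degree less than $2m$, and set $\nu:=\mu+\eta_j$. Then $(J\circ\nu)^2$ has $2m$ zeros in the disc.

Let $G_j(\tilde c,\eta_j)$ be the remainder of $\tilde c-\sigma\circ\nu$ on division by the real monic polynomial with these zeros. Hermite's contour integral for the remainder shows that $G_j$ is smooth. The dividend vanishes at $(c,0)$, so $G_j(c,0)=0$ and

$$G_j'(c,0)(\dot c,\dot\eta_j)=\dot c-\sigma'(\mu)\dot\eta_j\pmod{(t-t_j)^{2m}}.$$

Suppose $G_j(\tilde c,\eta_j)=0$. Then $\tilde c=\sigma(\nu)+J(\nu)^2e$, where $e$ is holomorphic on the disc and real on its diameter. By the maximum principle, $e$ is uniformly small when $(\tilde c,\eta_j)$ is near $(c,0)$. Taylor's formula gives

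$$\sigma\big(v+J(v)\operatorname{adj}(\sigma'(v))\xi\big)=\sigma(v)+J(v)^2\big(\xi+Q(v,\xi)\big),$$

where $Q$ is a polynomial map with no terms of degree less than two in $\xi$. For bounded real $v$ and small real $e$, the equation $\xi+Q(v,\xi)=e$ has a real solution. Taking $v=\nu(t)$ shows that $\tilde c(t)\in\sigma(V)$ on the diameter.

*Step 3: there are multipliers.*

Let $G(\tilde c,(\eta_j))$ consist of the values of $\tilde c$ at the $n$ nodes, together with all the $G_j$. Suppose that $G'(c,0)$ is onto and that its kernel contains a vector on which every $g_j'(c)$ is positive. Then the level set of $G$ through $(c,0)$ contains nearby points where $G'$ is onto and every $g_j$ is positive. By Steps 1 and 2, all values at the nodes close to those of $c$ are then attained by hyperbolic curves. This is impossible, because the type of $c$ is regular and lies in $\operatorname{bd}\mathcal H$.

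By Gordan's theorem of the alternative, there are therefore a linear functional $\ell$ and numbers $\gamma_j\ge0$, not all zero, with

$$\ell\circ G'(c,0)+\sum_{j\text{ simple}}\gamma_jg_j'(c)=0.$$

At the nodes, $\ell$ is given by vectors $y_1,\dots,y_n\in\mathbb R^r$. At a multiple zero of order $m$, it has the form $\operatorname{Res}_{t_j}\langle\pi_j,\cdot\rangle$, where $\pi_j$ is an $\mathbb R^r$-valued polar part at $t_j$ of order at most $2m$. Define

$$\rho(t):=\sum_{i<n}\frac{y_i}{t-p_i}+\sum_{j\text{ simple}}\frac{\gamma_j\nabla\delta(c(t_j))}{t-t_j}+\sum_{j\text{ multiple}}\pi_j(t).$$

The multiplier relation says that, for all $\dot c$ and $\dot\eta_j$,

$$\sum_{t\in\mathbb R}\operatorname{Res}_t\langle\rho,\dot c\rangle+\langle y_n,\dot c(\infty)\rangle=\sum_{j\text{ multiple}}\operatorname{Res}_{t_j}\langle\sigma'(\mu)^T\rho,\dot\eta_j\rangle.\tag{9}$$

If $\rho$ were zero, then (9) would force $y_n=0$, and all the multipliers would vanish. So $\rho\ne0$.

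*Step 4: the multipliers determine a constant vector.*

Set

$$F(v,t):=q(t)\,\sigma'(v)^T\rho(t)=q(t)\sum_l\rho_l(t)\nabla\sigma_l(v),\qquad f(t):=F(\mu(t),t).$$

The factor $q$ cancels the poles at the nodes. We check that $f$ is bounded on $\mathbb R$.

Taking $\dot c=0$ in (9) shows that $f$ has no pole at a multiple zero. At a simple zero we have $\rho(t)=\gamma_j\nabla\delta(c(t))/(t-t_j)+\tilde\rho(t)$, with $\tilde\rho$ analytic. Since $\delta\circ\sigma=J^2$,

$$f(t)=q(t)\Big(2\gamma_j\frac{J(\mu(t))}{t-t_j}\nabla J(\mu(t))+\sigma'(\mu(t))^T\tilde\rho(t)\Big),\tag{10}$$

which is analytic at $t_j$. Finally, take $\dot\eta_j=0$ in (9), and let $\dot c$ be a monomial of degree less than $kd_l$ in the $l$th coordinate. This gives $\rho_l(t)=O(|t|^{-kd_l-1})$ at infinity. As $\deg q=k+1$ and $\nabla\sigma_l(\mu(t))=O(|t|^{k(d_l-1)})$, the function $f$ is bounded there too.

Now $F(wv,t)=wF(v,t)$ for $w\in W$. So $\sigma(F(v,t))$ is a polynomial in $\sigma(v)$ and $q(t)\rho(t)$. Substituting $c(t)$ for $\sigma(v)$ gives a rational function of $t$ whose only possible finite poles are the $t_j$. On $\mathbb R$ it equals the bounded function $\sigma\circ f$, so it is constant.

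Thus the continuous function $f$ takes its values in one orbit, and so equals a constant $\omega$. We have $\omega\ne0$, because $\rho\ne0$ and $J\circ\mu\not\equiv0$.

*Step 5: $\omega$ has the stated properties.*

Let $t\in\mathbb C$ be different from all the $t_j$. By Step 4, $F(\cdot,t)$ maps the orbit $\sigma^{-1}(c(t))$ equivariantly onto $W\omega$. Hence

$$S(t):=\{v\in V_{\mathbb C}:\sigma(v)=c(t),\ F(v,t)=\omega\}$$

is a single $W_\omega$-orbit. It contains $\mu(t)$ when $t$ is real.

If $u$ is $W_\omega$-invariant, then $u(S(t))$ is a well-defined function. It is continuous, since $S$ is locally bounded and has closed graph. It is holomorphic where $\delta(c(t))\ne0$. By (7) it extends to a polynomial of degree at most $k\deg u$. This proves (i).

If a root $\alpha$ vanishes at some $v\in S(t)$, then its reflection fixes $v$, and hence fixes $\omega=F(v,t)$. So $\alpha(\omega)=0$. This proves (ii).

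For (iii), write $J=\alpha J_1$ and apply $\alpha$ to (10) at $t_j=t_0$. The gradients $\nabla\sigma_l(\mu(t_0))$ lie on the mirror of $\alpha$, so the second term drops out. What remains is

$$\alpha(\omega)=2\gamma_j\,J_1(\mu(t_0))^2\,q(t_0)\,(\alpha\circ\mu)'(t_0).\qquad\blacksquare$$

### Facets

Let $\mathcal A$ be the finite family of hyperplanes $\{a\in V^n:\sum_i\langle e_i,a_i\rangle=0\}$, where $e_1,\dots,e_n\in\mathcal E$. In the situation of Theorem 5.1, equation (8) holds for every $e$ fixed by $W_\omega$. By Fact 2.4(iv),

$$\text{every regular point of }\operatorname{bd}\mathcal H\text{ lies on a member of }\mathcal A.\tag{11}$$

**Theorem 5.2** Suppose $\Sigma$ is a nonempty relatively open subset of a hyperplane, and consists of regular points of $\operatorname{bd}\mathcal H$. Then there are a lift $\mu$ with type in $\Sigma$ and a vector $\omega\in\mathcal E$ such that, in the notation of Definition 4.3:

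(i) $\mu$ is a lift of a hyperbolic curve for $W_\omega$;

(ii) the linear form $a\mapsto\sum_i\langle w_i\omega,a_i\rangle$ vanishes on $\Sigma$;

(iii) the residues $b_i$ satisfy (3) for every $\omega$-list $R$.

**Proof.** By (11), the hyperplane containing $\Sigma$ belongs to $\mathcal A$. Shrink $\Sigma$ so that it misses the other members of $\mathcal A$. Shrink it further so that it misses the hyperplanes

$$\beta(e)\alpha(a_1)=\alpha(e)\beta(a_1),\tag{12}$$

where $\alpha\ne\pm\beta$ are roots, $e\in\mathcal E$ and $\alpha(e)\ne0$. This is possible because these equations involve $a_1$ only.

Take any lift $\mu$ with type in $\Sigma$, and obtain $\omega$ from Theorem 5.1. By (8), two independent elements of $\mathcal E$ fixed by $W_\omega$ would put the type on two members of $\mathcal A$. So the fixed space of $W_\omega$ is the line $\mathbb R\omega$. After a positive rescaling, $\omega\in\mathcal E$, and (i) and (ii) hold.

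*Step 1: making the zeros simple.*

By Theorem 5.1(i), $\mu_s:=\mu+s\omega$ is again a lift of a hyperbolic curve. For small $s$ it has the same elements $w_i$, and by (8) its type is still in $\Sigma$.

Suppose $\alpha(\omega)\ne0$ and $\alpha(\mu_s(t))=0$ for a real $t$. Then $s=-\alpha(\mu(t))/\alpha(\omega)$. If $t$ is a multiple zero of $\alpha\circ\mu_s$, then $s$ is one of the countably many critical values of this analytic function of $t$. If a root $\beta\ne\pm\alpha$ also vanishes at $\mu_s(t)$, then $t$ is a zero of

$$\beta(\omega)\,\alpha\circ\mu-\alpha(\omega)\,\beta\circ\mu.$$

This analytic function is nonzero at $p_1$, because $\Sigma$ misses the hyperplanes (12). So again only countably many $s$ are involved.

Choose a small $s$ outside these countable sets, and replace $\mu$ by $\mu_s$. Apply Theorem 5.1 afresh. By the reasoning above, the new vector $\omega$ satisfies (i) and (ii), so it spans the same line as the old one. Consequently, if $\alpha(\omega)>0$, every real zero of $\alpha\circ\mu$ is a simple zero of $J\circ\mu$. By Theorem 5.1(iii), the function $(\alpha\circ\mu)/q$ has positive derivative at each such zero.

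*Step 2: counting the zeros.*

Let $R$ be an $\omega$-list of length $D$, and set $D_i:=\#\{\beta\in R:\beta(b_i)>0\}$. Since $b_n$ is regular, the polynomial $\prod_{\beta\in R}\beta\circ\mu$ has degree exactly $kD$. By Theorem 5.1(ii), the functions $\beta\circ\mu$ have $kD$ real zeros in total.

Let $N(t)$ be the number of $\beta\in R$ with $\beta(\mu(t))/q(t)>0$. Just to the right of $p_i$ it equals $D_i$, and just to the left it equals $D-D_i$. By Lemma 4.2 for $W_\omega$, we have $m_-\in W_\omega m_+$. Hence $N=D_n$ near $-\infty$ and $N=D-D_n$ near $+\infty$.

By Step 1, each zero raises $N$ by one. So the interval between the $i$th node and the next, taken cyclically, contains $D-D_i-D_{i+1}$ zeros. Adding over the $n$ intervals gives

$$(n-2)D=nD-2\sum_iD_i.$$

Thus $\sum_iD_i=D$. ■

For Weyl groups, the equalities in (iii) are the numerical conditions familiar from the Levi-movability of Belkale and Kumar [3].

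## 6 Horn's problem

We can now prove the main result.

**Theorem 6.1 (interpolation)** Suppose $W$ is a finite reflection group, $U$ is any unfolding of $W$, and $n\ge3$. Then

$$\mathcal H_n(W)=\Gamma_n(U)\cap\Delta^n.$$

In particular, $\mathcal H_n(W)$ is a convex polyhedral cone, independent of the nodes.

**Proof.** We use induction on the order of $W$. Write $\Gamma$ for the right side.

Let $V_0$ be the fixed space of $W$, and $V_1$ its orthogonal complement. A hyperbolic curve consists of a hyperbolic curve for $V_1$ and a $V_0$-valued polynomial of degree at most $k$. By partial fractions, the residues of the latter are subject only to summing to zero.

The cone $\Gamma$ splits in the same way. Indeed, $V_0$ is central by (U2). The space $V_1$ is spanned by the vectors $v-wv$, so it is orthogonal to the centre by (U1). This settles the case of the trivial group, and allows us to assume that $W$ is essential.

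*Step 1: regular points of $\operatorname{bd}\mathcal H$ lie in $\Gamma$.*

Suppose $\mu$ is a lift of a hyperbolic curve for $W_\omega$, where $\omega\neq0$. This group is smaller than $W$, and $U_\omega$ unfolds it. By induction and (U1),

$$(b_1,\dots,b_n)\in\Gamma_n(U_\omega)\subseteq\Gamma_n(U).\tag{13}$$

By (U1) again, the type of $\mu$ lies in $\Gamma$. Since $\mathcal H$ is closed, Theorem 5.1 provides such a $\mu$ for every regular boundary point.

*Step 2: $\mathcal H\subseteq\Gamma$.*

By Proposition 4.4(ii), it suffices to consider a regular $a\in\mathcal H$. Suppose $a\notin\Gamma$. Since $\Gamma$ is a closed convex cone, some linear form $L$ is nonpositive on $\Gamma$ and positive at $a$. Then $L$ is positive at $a':=(0,\dots,a_i,\dots,0)$ for some $i$.

By Proposition 4.4(i), $a'\notin\mathcal H$. So the segment from $a$ to $a'$ contains a point of $\operatorname{bd}\mathcal H$ other than $a'$. That point is regular, and $L$ is positive there. This contradicts Step 1.

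*Step 3: $\Gamma\subseteq\mathcal H$.*

By Step 2 and Proposition 4.4(iii), the convex set $\Omega:=\operatorname{int}\Gamma$ is nonempty. It is dense in $\Gamma$ and consists of regular tuples. As $\mathcal H$ is closed, it suffices to show that $\Omega\subseteq\mathcal H$.

Suppose not. The hyperplanes of $\mathcal A$ divide $\Omega$ into finitely many open cells. By (11), each cell is contained in $\mathcal H$ or disjoint from it. Both kinds occur, because $\operatorname{int}\mathcal H$ and $\Omega\setminus\mathcal H$ are nonempty open subsets of $\Omega$. Two cells of different kinds must then share a wall. So $\Omega$ contains a set $\Sigma$ as in Theorem 5.2.

Take $\mu$ and $\omega$ from that theorem. By (U1) and (U2), the roots of $U$ that are positive at $\omega$ restrict to an $\omega$-list. Thus (3) and (13) hold, and Lemma 2.7 applies. For every $a\in\Omega$, the vector $w_i^{-1}a_i$ lies in the same open chamber of $U$ as $b_i$. Hence

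$$\sum_i\langle w_i\omega,a_i\rangle\le0\qquad(a\in\Omega).$$

This nonzero linear form vanishes on $\Sigma$, which lies in the open set $\Omega$. That is a contradiction. ■

**Corollary 6.2 (Horn's problem for hyperbolic maps)** Suppose $W$ is a finite reflection group with unfolding $U$, and $a,b,c\in\Delta$. The following are equivalent.

(i) There are a space $X$, a hyperbolic map $\lambda:X\to V/W$ and points $x,y\in X$ with $\lambda(x)=Wa$, $\lambda(y)=Wb$ and $\lambda(x+y)=Wc$.

(ii) The same holds with $X=\mathbb R^2$.

(iii) $c\in\operatorname{Ad}(U)a+\operatorname{Ad}(U)b$.

These triples form a convex polyhedral cone.

**Proof.** Take $n=3$ and $q(t)=t(t-1)$. Given (i), the map $t\mapsto\sigma(\lambda(x+ty))$ is a hyperbolic curve of type $(a^*,c,b^*)$. Conversely, homogenizing a hyperbolic curve of this type gives a hyperbolic map on $\mathbb R^2$ as in (ii). By Theorem 6.1, such a curve exists exactly when $(-a,c,-b)\in\Gamma_3(U)$, which is (iii). ■

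**The symmetric group (conclusion).** Here $U$ is the unitary group, and Corollary 6.2 says that the eigenvalues of a hyperbolic polynomial obey all of Horn's inequalities. This case also follows from the Helton–Vinnikov theorem, and the corresponding case of Theorem 6.1 from Hanselka's extension of it [13].

## 7 Examples

### 7.1 Weyl groups

Suppose $W$ is the Weyl group of $U$ and $V=\mathfrak a$. By Corollary 6.2, every relation between $\lambda(x)$, $\lambda(y)$ and $\lambda(x+y)$ that holds in the Lie algebra of $U$ holds for every hyperbolic map into $V/W$.

The left side of Theorem 6.1 does not involve $U$, so all unfoldings give the same cone. Two known theorems follow. The eigencone depends only on the Weyl group (Kapovich, Leeb and Millson [18]). Also, the inclusions $v\mapsto(v,-v)$ and $v\mapsto(v,0,-v)$ exhibit the eigencones of $Sp(m)$ and $SO(2m+1)$ as sections of those of $SU(2m)$ and $SU(2m+1)$ (Belkale and Kumar [4]).

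### 7.2 Dihedral groups

Let $W=I_2(m)$, $m\ge3$, with $\sigma(z)=(|z|^2,\operatorname{Re}z^m)$. A hyperbolic map amounts to a positive semidefinite quadratic form $Q$ and a form $F$ of degree $m$ with $|F|\le Q^{m/2}$. If $Q=\|\cdot\|^2$, then Theorem 3.2 with $u=\operatorname{Re}z^m$ gives Kellogg's inequality $\|\nabla F(x)\|\le m\|x\|^{m-1}$ [19].

For these groups, Lidskii's conditions are also sufficient.

**Proposition 7.1** A triple $(a_1,a_2,a_3)\in\Delta^3$ belongs to $\mathcal H_3(I_2(m))$ if and only if

$$a_i-a_j^*\in\operatorname{conv}(Wa_l^*)\quad\text{whenever }\{i,j,l\}=\{1,2,3\}.\tag{14}$$

**Proof.** Necessity follows from Corollary 3.5. For sufficiency, we show that each facet of the polyhedral cone $\mathcal H_3$ that contains a regular point is given by one of the inequalities in (14). Apply Theorem 5.2 to such a facet.

List the roots positive at $\omega$ in angular order, as $\alpha_1,\dots,\alpha_{m-1}$. The reflection $s\in W_\omega$ reverses this list. Each set $S_i:=\{t:\alpha_t(b_i)>0\}$ is an initial or final segment, possibly empty.

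Equation (3) for the list $(\alpha_1,\alpha_{m-1})$ shows that some $S_l$ is empty. Equation (3) for the whole list shows that the sizes of the other two sets, $S_i$ and $S_j$, add up to $m-1$. After replacing $b_j$ by $sb_j$ if necessary, these two sets are complementary. Then at most the mirror of $s$ separates $b_i$ from $-b_j$. Applying $s$ once more if necessary, we may assume that $b_i$ and $-b_j$ share a chamber. These replacements do not change the linear form in Theorem 5.2(ii).

Since $S_l$ is empty, $b_l$ minimizes $\langle\omega,\cdot\rangle$ on its orbit. With $e:=w_i\omega$, the linear form is therefore

$$\langle e,a_i-a_j^*\rangle-\max_{w\in W}\langle e,wa_l^*\rangle.$$

Its nonpositivity is one of the conditions in (14). ■

The conditions (14) are the weak triangle inequalities of Berenstein and Kapovich [5, Theorem 1.1]. So hyperbolic maps and thick Euclidean buildings of type $I_2(m)$ have the same triangles.

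Proposition 7.1 also solves an interpolation problem. Let $x_1,x_2,x_3$ span $\mathbb R^2$ and sum to zero, and let $0\le\phi_j\le\pi/m$. There is a real binary form $F$ of degree $m$ with

$$|F(x)|\le\|x\|^m\ \text{ on }\mathbb R^2,\qquad F(x_j)=\|x_j\|^m\cos m\phi_j\quad(j=1,2,3)$$

if and only if the points $a_j=\|x_j\|e^{i\phi_j}$ satisfy (14). Indeed, the three values $Q(x_j)=\|x_j\|^2$ force $Q=\|\cdot\|^2$.

### 7.3 The groups $H_3$ and $H_4$

For $H_3$, a hyperbolic map is a system of forms of degrees $2,6,10$ with values in $\sigma(V)$. For $H_4$ the degrees are $2,12,20,30$. By Corollary 6.2 and Proposition 4.4(iii), the attainable triples form convex polyhedral cones of dimensions $9$ and $12$. Defining inequalities are obtained by restricting to $V^3$ the known inequalities for $D_6$ and $E_8$ [3, 22].

Applying Corollary 6.2 to partial sums shows that $(\lambda(x_1),\dots,\lambda(x_n))\in\mathcal H_n(W)$ whenever $x_1+\dots+x_n=0$. For $n\ge4$, however, Theorem 6.1 realizes the points of this cone by curves of degree $n-2$. It does not produce a single hyperbolic map.

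**Open Problem 7.2** Suppose $W$ is not crystallographic and $n\ge4$. Is every point of $\mathcal H_n(W)$ of the form $(\lambda(x_1),\dots,\lambda(x_n))$, for one hyperbolic map $\lambda$ and vectors $x_i$ summing to zero?

### 7.4 Gram matrices

Let $K=O(m)$ act on the real $m\times m$ matrices by left multiplication. The invariants are generated by the entries of $v^Tv$. So a hyperbolic map is a symmetric matrix $Q(x)$ of quadratic forms that is positive semidefinite for every $x$. Choi's example [9] shows that such a map need not come from a linear map $X\to V$.

The convex hull of $O(m)$ is the set of contractions. By Theorem 3.3, for all $x,y\in X$ there is a contraction $T$ such that

$$Q(x+y)=M^TM,\qquad\text{where }M=Q(x)^{1/2}+T\,Q(y)^{1/2}.$$
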